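# Strong Regularity over Conditionally Positive Semidefinite Hilbert–Schmidt Kernels and Its Exact Modulus

Claude

*Autonomous unpublished manuscript*

**Abstract** Guo, Qi and Zhang gave six equivalent descriptions of strong regularity at a locally optimal solution of the Euclidean distance matrix optimization problem. We extend their theorem to problems with $C^2$ data, a variable in a Hilbert space, and a constraint cone of conditionally positive semidefinite Hilbert–Schmidt operators. The literal extension is false. It becomes true when the second order and nondegeneracy conditions use a positive eigenvalue threshold and Clarke's Jacobian is replaced by an order interval. At an arbitrary KKT point, with no constraint qualification, we prove that strong regularity is equivalent to the Aubin property and to a test on two explicit operators. The Lipschitz modulus of the primal-dual solution mapping is the limit, as the threshold vanishes, of the larger of two operator norms. For matrices no limit is needed. We also obtain an explicit radius of quadratic convergence for sequential quadratic programming, assuming Lipschitz second derivatives.

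**Keywords** Euclidean distance matrices · Hilbert–Schmidt operators · strong regularity · Aubin property · Lipschitz modulus

**Mathematics Subject Classification (2020)** 90C31 · 90C22 · 90C48 · 49J53

## 1 Introduction

This paper connects two developments. The first is the stability theory of matrix optimization, built on the strong regularity of Robinson [18] and the strong stability of Kojima [14]. Sun [19] characterized strong regularity at local minimizers of nonlinear semidefinite programs. Guo, Qi and Zhang [12, Thm. 4] did so for the Euclidean distance matrix optimization problem (EDMOP). Chen, Chen, Sun and Zhang [6] added the Aubin property to Sun's list. Ma and Sun [17] then proved that the Aubin property and strong regularity agree at any solution of a generalized equation over a $C^2$-cone reducible set, extending the polyhedral theorem of [8]; see also [11]. All these results are finite-dimensional.

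The second development is multidimensional scaling on infinite spaces [1, 15, 16]. There, matrices become Hilbert–Schmidt kernels whose eigenvalues may accumulate at zero. We ask what remains of the stability theory in this setting. The existing proofs do not carry over: the reduction of the semidefinite cone uses a spectral gap, while Clarke's inverse function theorem and the Brouwer degree use finite dimension.

We state the model, give two examples, and then describe the results.

### 1.1 Formulation

Let $\mathcal H$ be a separable real Hilbert space. Let $\mathcal S$ be the space of self-adjoint Hilbert–Schmidt operators on $\mathcal H$, with the trace inner product. For an orthogonal projector $J$ on $\mathcal H$, put
$$\mathcal K_+:=\{A\in\mathcal S: JAJ\succeq0\}.$$
We study
$$\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad h(x)=0,\quad G(x)\in\mathcal K_+,\tag{1.1}$$
where $\mathcal X,\mathcal E$ are real Hilbert spaces and $f:\mathcal X\to\mathbb R$, $h:\mathcal X\to\mathcal E$, $G:\mathcal X\to\mathcal S$ are twice continuously Fréchet differentiable.

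(i) EDMOP is the case $\dim\mathcal X<\infty$, $\mathcal H=\mathbb R^n$, $J=I-\frac1n\mathbf 1\mathbf 1^T$ and $h=\operatorname{diag}G$.

(ii) The choice $J=I$ gives nonlinear semidefinite programming, for matrices or for operators.

(iii) With infinitely many points, we model distances through their Gram kernel, so that no constraint on the diagonal is needed. Section 5.2 shows that keeping this constraint can make the modulus grow with $n$.

### 1.2 Two Motivating Examples

**(a) Scaling on a metric measure space.** Let $\pi$ be a probability measure with finite fourth moment on a separable metric space. Let $\mathcal H=L^2(\pi)$, and let $J$ subtract the mean. Classical scaling finds the positive semidefinite kernel nearest to $\Delta=-\frac12J\operatorname{dist}^2J$ [1, 15, 16]. With weights and side conditions, it becomes
$$\min_{X=JXJ}\ \frac12\iint W\,(X-\Delta)^2\,d\pi\,d\pi\quad\text{s.t.}\quad\langle T_l,X\rangle=c_l\ \ (l=1,\dots,p),\quad X\succeq0.\tag{1.2}$$
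Here $T_l=JT_lJ\in\mathcal S$, and the symmetric weight function $W$ lies between two positive constants. The solution may have infinite rank.

**(b) Failure of the matrix theorem.** Let $\mathcal H=\ell^2$, $J=I$ and $\Lambda=\operatorname{Diag}(2^{-i})$. Minimize $\langle\Lambda,X\rangle$ over $X\succeq0$. The unique solution is $0$. The constraint mapping is the identity, so Robinson's constraint qualification (CQ) and constraint nondegeneracy hold. The critical cone is $\{0\}$, so the strong second order sufficient condition holds too. Yet changing the sign of the $i$th entry of $\Lambda$, a perturbation of norm $2^{1-i}$, leaves a problem with no KKT point.

### 1.3 Contribution

Our first result concerns an arbitrary KKT point of (1.1) and assumes no CQ. Theorem 1 shows that strong regularity, the Aubin property, and Lipschitz continuity of the localized solution mapping on its domain are equivalent. They hold exactly when, for some threshold $t>0$, two explicit solution operators $S_t^-$ and $S_t^+$ exist and satisfy $S_t^-\preceq S_t^+$. For the KKT systems of (1.1), this removes the finite-dimensionality assumed in [6, 17]. The proof uses no degree theory.

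Our second result is the exact Lipschitz modulus of the primal-dual solution mapping at a strongly regular point:
$$\lim_{t\downarrow0}\max\{\|S_t^-\|,\|S_t^+\|\}.$$
For EDMOP this is the larger of two matrix norms. General finite-dimensional formulae, such as that of [10], take a supremum over a whole generalized derivative. We do not know of an earlier reduction to two elements.

Our third result, Theorem 2, extends all six statements of [12, Thm. 4] to locally optimal solutions of (1.1). It contains that theorem as a special case.

Several ideas have precedents. Chan and Sun [5] tested strong regularity of linear semidefinite programs on two special generalized Jacobians. In finite dimensions our test is an inertia condition of the type known in nonlinear programming [13, 14]. Thresholds on active constraints are used in optimal control [7]. Proposition 1 starts from an elementary double operator integral [3], and Lemma 4 is a form of the antitonicity of the inverse; see [2] and its references.

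Section 2 studies the projection onto the cone, and Section 3 introduces the conditions with a threshold. Section 4 proves the two theorems. Section 5 gives numerical consequences, and Section 6 concludes.

**Notation:** Elements of $\mathcal S$ carry the Hilbert–Schmidt norm, and product spaces carry the Hilbert product norm. Linear maps between these spaces carry the operator norm. "Invertible" means boundedly invertible. We write $s_+=\max\{s,0\}$, and $A_+$ is the positive part of $A\in\mathcal S$. The order interval $[V_1,V_2]$ consists of all self-adjoint $V$ with $V_1\preceq V\preceq V_2$. We put
$$\mathcal Y:=\mathcal E\times\mathcal S,\qquad K:=\{0\}\times\mathcal K_+,\qquad g:=(h,G).$$
The metric projection onto $K$ is $\Pi$, and $\mathcal N_K$ is the normal cone mapping.

## 2 Variational Analysis on $\mathcal K_+$

### 2.1 The Projection and Two Extreme Operators

We have $\mathcal Y=\mathcal E\oplus\mathcal S_J\oplus\mathcal S_0$, where $\mathcal S_J=\{A:A=JAJ\}$ and $\mathcal S_0=\{A:JAJ=0\}$. For $Y=(\xi,A)$ write $Y_J:=JAJ$, regarded as an operator on $J\mathcal H$. Then
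$$\Pi(Y)=\big(0,\ (Y_J)_++A-Y_J\big).$$
For $k\in K$, we have $y\in\mathcal N_K(k)$ exactly when $y$ has no $\mathcal S_0$ component, $y_J\preceq0$ and $k_Jy_J=0$.

Fix any $\bar Y\in\mathcal Y$ and put
$$\bar k=\Pi(\bar Y),\qquad\bar y=\bar Y-\bar k,\qquad\bar X=\bar k_J,\qquad\bar N=-\bar y_J.$$
Let $e_1,e_2,\dots$ be an orthonormal basis of $J\mathcal H$ consisting of eigenvectors of $\bar Y_J=\bar X-\bar N$, with eigenvalues $\lambda=(\lambda_i)\in\ell^2$. Write $Y_{ij}=\langle e_i,Y_Je_j\rangle$. For $t\ge0$ define
$$\alpha=\{i:\lambda_i>t\},\qquad\beta=\{i:|\lambda_i|\le t\},\qquad\gamma=\{i:\lambda_i<-t\},$$
$$\mathcal L_t=\{Y=(0,A):Y_{ij}=0\text{ whenever }i,j\notin\alpha\}.$$
Let $P_{\mathcal L}$ project onto $\mathcal L_t$. Let $P$ project onto the elements of $\mathcal S_J$ supported on $\beta\times\beta$.

An operator $V$ on $\mathcal Y$ is called *diagonal* if it is $0$ on $\mathcal E$, is the identity on $\mathcal S_0$, and multiplies $Y_{ij}$ by a number $\Theta_{ij}=\Theta_{ji}\in[0,1]$. For diagonal operators, entrywise convergence implies strong convergence.

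The function
$$\varphi(s,s')=\frac{s_++s'_+}{|s|+|s'|},\qquad(s,s')\ne(0,0),$$
is the divided difference of $s_+$, so it is nondecreasing in each variable. Define three diagonal operators by the following entries.

| Operator | On $\beta\times\beta$ | $i\in\beta,\ j\notin\beta$ | $i,j\notin\beta$ |
|---|---|---|---|
| $V_t^-$ | $0$ | $\varphi(\min\{\lambda_i,0\},\lambda_j)$ | $\varphi(\lambda_i,\lambda_j)$ |
| $V_t^0$ | $0$ | $\varphi(\lambda_i,\lambda_j)$ | $\varphi(\lambda_i,\lambda_j)$ |
| $V_t^+$ | $1$ | $\varphi(\max\{\lambda_i,0\},\lambda_j)$ | $\varphi(\lambda_i,\lambda_j)$ |

Then $V_t^-\preceq V_t^0\preceq V_t^0+P\preceq V_t^+$, and the interval $[V_t^-,V_t^+]$ shrinks as $t$ decreases. For $t>0$, inspection of the entries gives
$$\operatorname{range}V_t^-\subseteq\mathcal L_t,\qquad V_t^-\succeq\frac{t}{t+\|\bar N\|}P_{\mathcal L}.\tag{2.1}$$

### 2.2 Difference Quotients of $\Pi$

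The next estimate takes the place of the generalized Jacobian. It needs no spectral gap.

**Proposition 1** *Let $t>0$ and $\|Y^1-\bar Y\|,\|Y^2-\bar Y\|\le\delta$. There are $V\in[0,I]$ and $V'\in[V_t^-,V_t^+]$ such that*
$$\Pi(Y^1)-\Pi(Y^2)=V(Y^1-Y^2),\qquad\|(V-V_t^0)(I-P)\|\le\frac{4\delta}t,\qquad\|V-V'\|\le\frac{8\delta}t.$$

*Proof.* Write $Y^l_J=X_l-N_l$ with $X_l=(Y^l_J)_+$. Let $(u_i,\mu_i)$ and $(u'_j,\mu'_j)$ be complete orthonormal eigensystems of $Y^1_J$ and $Y^2_J$. On the space of all Hilbert–Schmidt operators on $J\mathcal H$, let $\widetilde V$ multiply the basis element $u_i\otimes u'_j$ by $\varphi(\mu_i,\mu'_j)$, with $\varphi(0,0):=0$. Comparing coefficients in this basis gives, for every $E$,
$$\widetilde V(Y^1_J-Y^2_J)=X_1-X_2,\qquad\widetilde V(N_1E+EN_2)=(I-\widetilde V)(X_1E+EX_2).\tag{2.2}$$
Let $V$ be the compression of $\widetilde V$ to $\mathcal S_J$, extended by $0$ on $\mathcal E$ and by $I$ on $\mathcal S_0$. Then $V\in[0,I]$ and the first assertion holds.

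Let $A\in\mathcal S_J$ with $PA=0$. Put $E_{ij}=A_{ij}/(|\lambda_i|+|\lambda_j|)$ off $\beta\times\beta$, and $E_{ij}=0$ on it. Then $\|E\|\le\|A\|/t$ and
$$V_t^0A=\bar XE+E\bar X,\qquad A-V_t^0A=\bar NE+E\bar N.$$
Hence
$$\widetilde VA-V_t^0A=\widetilde V(\bar NE+E\bar N)-(I-\widetilde V)(\bar XE+E\bar X).$$
Subtract the second identity of (2.2). Metric projections are nonexpansive, so $\|X_l-\bar X\|\le\delta$ and $\|N_l-\bar N\|\le\delta$. The right side therefore has norm at most $4\delta\|E\|$. This proves the second assertion.

Finally, take $V'=V_t^0+PVP$. Then
$$V-V'=(V-V_t^0)(I-P)+(I-P)VP,$$
and the last term is the adjoint of $P(V-V_t^0)(I-P)$. □

### 2.3 Points with at Most One Zero Eigenvalue

Let $\mu\in\ell^2$ have at most one zero entry, and put
$$Y^\mu=\bar Y+\sum_i(\mu_i-\lambda_i)\,e_i\otimes e_i.$$
Let $\mathcal V(\mu)$ be the set of diagonal operators with entries $\varphi(\mu_i,\mu_j)$. If $\mu_l=0$, the $(l,l)$ entry may be any $\theta\in[0,1]$.

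**Proposition 2** *Let $V\in\mathcal V(\mu)$ and $R(Z):=\Pi(Y^\mu+Z)-\Pi(Y^\mu)-VZ$.*

*(i) For each $Z\in\mathcal Y$ there is $Z_0\in\mathcal Y$ such that*
$$\lim_{s\downarrow0}\frac{\Pi(Y^\mu+sZ_0+sZ)-\Pi(Y^\mu+sZ_0)}s=VZ.$$

*(ii) For each $A\in\mathcal Y$ there is a sign $\sigma$ such that $\sigma\langle A,R(Z)\rangle\ge-o(\|Z\|)$ as $Z\to0$.*

*Proof.* Suppose $\mu_l=0$. If $\mu$ has no zero entry, omit the terms involving $l$.

(i) The directional derivative is
$$\Pi'(Y^\mu;Z)=VZ+\big((Z_{ll})_+-\theta Z_{ll}\big)\,e_l\otimes e_l.$$
When only finitely many $Z_{ij}$ are nonzero, this is the matrix formula of [20], reproduced in [12, (2.9)], applied to a finite block. It extends to all $Z$ by density, because the right side and the difference quotients are uniformly Lipschitz in $Z$. Take $Z_0=c\,e_l\otimes e_l$, where $(Z_{ll}+c)_+-c_+=\theta Z_{ll}$. Such a $c$ exists by the intermediate value theorem.

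(ii) Suppose first that $A_{ll}=0$ and only finitely many $A_{ij}$ are nonzero. Apply Proposition 1 at the base point $Y^\mu$, with $t$ so small that $PA=0$. It gives $\langle A,R(Z)\rangle=O(\|Z\|^2)$. Since $\|R(Z)\|\le2\|Z\|$, density yields $\langle A,R(Z)\rangle=o(\|Z\|)$ whenever $A_{ll}=0$.

The positive part of an operator dominates both $0$ and the operator. Hence $R(Z)_{ll}\ge(Z_{ll})_+-\theta Z_{ll}\ge0$. Choose $\sigma$ with $\sigma A_{ll}\ge0$. □

### 2.4 The Curvature Term

For a diagonal $V$ and $Y=(\xi,A)$, define
$$q_V(Y)=\infty\cdot\|\xi\|^2+\sum_{i,j}\frac{1-\Theta_{ij}}{\Theta_{ij}}\,Y_{ij}^2,$$
where $1/0=\infty$ and $\infty\cdot0=0$. Entry by entry, one checks that
$$q_V(VZ)=\langle VZ,(I-V)Z\rangle,\qquad q_V(Y)\ge\langle(I-V)Z,\,2Y-VZ\rangle.\tag{2.3}$$

Put $q_t:=q_{V_t^+}$. If $\xi=0$ and $Y_{ij}=0$ whenever $\lambda_i\le0$ and $j\in\gamma$, then
$$q_t(Y)=2\sum_{\lambda_i>0,\ j\in\gamma}\frac{|\lambda_j|}{\lambda_i}\,Y_{ij}^2.$$
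Otherwise $q_t(Y)=\infty$. Let $q_t^\rho$ be the bounded quadratic form obtained by truncating all weights of $q_t$ at $\rho$, including the infinite ones.

**Proposition 3** *Fix $t,\rho>0$. Let $k,k'\in K$ and $y\in\mathcal N_K(k)$. As $(k,k',y)\to(\bar k,\bar k,\bar y)$,*
$$-2\langle y,k'-k\rangle\ge q_t^\rho(k'-k)-o(1)\|k'-k\|^2.$$

*Proof.* Put $N=-y_J$, $X'=k'_J$ and $A=k'_J-k_J$. Then $-\langle y,k'-k\rangle=\langle N,X'\rangle$. For any Hilbert–Schmidt $E$ we have $\operatorname{tr}\big((I-E)^*N(I-E)X'\big)\ge0$. Since $k_JN=0$, this says
$$\langle N,X'\rangle\ge2\operatorname{tr}(NEA)-\operatorname{tr}(E^*NEX').$$

Let $m_{ij}$ be the truncated weights. Choose $E_{ji}=m_{ij}A_{ij}/|\lambda_j|$ for $j\in\gamma$, and $E_{ji}=0$ otherwise. Then $\|E\|\le\rho\|A\|/t$. Replacing $N,X'$ by $\bar N,\bar X$ therefore changes the right side by $o(1)\|A\|^2$. After this replacement it equals
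$$\sum_{j\in\gamma}\sum_i\Big(2m_{ij}-\frac{(\lambda_i)_+m_{ij}^2}{|\lambda_j|}\Big)A_{ij}^2\ \ge\ \sum_{j\in\gamma}\sum_im_{ij}A_{ij}^2\ \ge\ \tfrac12q_t^\rho(k'-k).$$
We used that $m_{ij}(\lambda_i)_+\le|\lambda_j|$ for $j\in\gamma$, and that $m_{ij}=0$ unless one index is in $\gamma$. □

## 3 Optimality Conditions and Constraint Qualifications

Let $L(x,y)=f(x)+\langle y,g(x)\rangle$. For $\omega=(a,b)\in\mathcal X\times\mathcal Y$, let $\Sigma(\omega)$ be the set of solutions $z=(x,y)$ of
$$\nabla_xL(x,y)=a,\qquad y\in\mathcal N_K(g(x)-b).\tag{3.1}$$
Fix a KKT point $\bar z=(\bar x,\bar y)\in\Sigma(0)$. We use Section 2 with $\bar Y=g(\bar x)+\bar y$, so that $\bar k=g(\bar x)$. Put
$$H=\nabla^2_{xx}L(\bar z),\qquad B=g'(\bar x).$$

**Definition 1** The point $\bar z$ is *$t$-nondegenerate* if $B\mathcal X+\mathcal L_t=\mathcal Y$. It satisfies the *strong second order sufficient condition at level $t$* ($t$-SSOSC) if, for some $\nu>0$,
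$$\langle d,Hd\rangle+q_t(Bd)\ge\nu\|d\|^2\qquad\text{for all }d\in\mathcal X.\tag{3.2}$$

Both conditions become weaker as $t$ decreases. In finite dimensions, with $t$ below every nonzero $|\lambda_i|$, they are the usual constraint nondegeneracy and the usual strong second order sufficient condition at $\bar y$.

By the open mapping theorem, $t$-nondegeneracy gives a constant $c_1$ such that
$$\|v\|\le c_1\big(\|B^*v\|+\|P_{\mathcal L}v\|\big)\qquad\text{for all }v\in\mathcal Y.\tag{3.3}$$
In the following three lemmas, $t>0$ and $\bar z$ is assumed $t$-nondegenerate.

**Lemma 1** *There are $c,\delta>0$ with the following property. If $y\in\mathcal N_K(k)$, $y'\in\mathcal N_K(k')$, $\|k-\bar k\|\le\delta$ and $\|B'-B\|\le\delta$, then*
$$\|y-y'\|\le c\big(\|B'^*(y-y')\|+\|k-k'\|\,\|y'\|\big).$$

*Proof.* The vector $v=y-y'$ has no $\mathcal S_0$ component, so $\|P_{\mathcal L}v\|\le\sqrt2\,\|\bar Xv_J\|/t$. Complementarity gives
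$$\bar Xv_J=(\bar X-k_J)v_J+(k'_J-k_J)y'_J.$$
Insert this in (3.3), replace $B$ by $B'$, and absorb the terms of size $O(\delta)\|v\|$ into the left side. □

**Lemma 2** *If (3.2) holds, then there is $\rho>0$ such that*
$$\langle d,Hd\rangle+q_t^\rho(Bd)\ge\tfrac\nu2\|d\|^2\qquad\text{for all }d\in\mathcal X.$$

*Proof.* Otherwise, unit vectors $d=d_\rho$ violate the inequality as $\rho\to\infty$. Write $Bd=A'+A''$, where $A''$ collects the components whose weight exceeds $\rho$. Then
$$q_t^\rho(Bd)=q_t(A')+\rho\|A''\|^2\le\|H\|+\nu/2.$$
So $q_t(A')$ is bounded and $A''\to0$. By nondegeneracy, $A''=Bd'+l$ with $d'\to0$, $l\in\mathcal L_t$ and $l\to0$.

The weights are bounded on $\mathcal L_t$, so $q_t(l)\to0$. Since $B(d-d')=A'+l$ and $\sqrt{q_t}$ is subadditive,
$$q_t(B(d-d'))\le q_t(A')+o(1).$$
Now (3.2) at $d-d'$ gives $\nu\le\nu/2+o(1)$, a contradiction. □

**Lemma 3** *Let $\bar x$ be locally optimal. If $Bd=V_t^0Z$, then*
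$$\langle d,Hd\rangle+\langle V_t^0Z,(I-V_t^0)Z\rangle\ge0.$$

*Proof.* Let $E(Z)$ have entries $Z_{ij}/(|\lambda_i|+|\lambda_j|)$ off $\beta\times\beta$, and $0$ on it. This is a bounded linear function of $Z$. Define
$$k(Z)=\bar k+V_t^0Z+E(Z)\bar XE(Z).$$
Then $k(Z)_J=(I+E(Z))\bar X(I+E(Z))\succeq0$, so $k(Z)\in K$. Since $\langle\bar y,\bar k\rangle=0$ and $V_t^0\bar y=0$,
$$-\langle\bar y,k(Z)\rangle=\sum_{i,j}(\lambda_i)_+(-\lambda_j)_+E(Z)_{ij}^2=\tfrac12\langle V_t^0Z,(I-V_t^0)Z\rangle.$$

The mapping $(x,Z)\mapsto g(x)-k(Z)$ has derivative $(B,-V_t^0)$ at $(\bar x,0)$. This derivative is onto, because $V_t^0\mathcal L_t=\mathcal L_t$ by (2.1). By Lyusternik's theorem, each vector in its kernel is tangent to the zero set of the mapping. Thus there are
$$(x(s),Z(s))=(\bar x,0)+s(d,Z)+o(s)\quad\text{with}\quad g(x(s))=k(Z(s)).$$
The points $x(s)$ are feasible, so
$$0\le f(x(s))-f(\bar x)=L(x(s),\bar y)-L(\bar z)-\langle\bar y,k(Z(s))\rangle.$$
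Divide by $s^2/2$ and let $s\to0$. □

## 4 Sensitivity Analysis

### 4.1 Strong Regularity

Let $\Sigma_{\rm lin}$ be the solution mapping of (3.1) after $\nabla_xL$ and $g$ are linearized at $\bar z$. The point $\bar z$ is *strongly regular* if $\Sigma_{\rm lin}$ has a single-valued Lipschitz localization around $(0,\bar z)$.

The mapping $\Sigma$ has the *Aubin property* at $(0,\bar z)$ if, for some $\kappa$,
$$\operatorname{dist}(z,\Sigma(\omega'))\le\kappa\|\omega-\omega'\|$$
for all $\omega,\omega'$ near $0$ and all $z\in\Sigma(\omega)$ near $\bar z$. The infimum of such $\kappa$ is denoted by $\operatorname{lip}\Sigma$.

We use the following standard fact [9, Sects. 5E, 5F]. Take a closed-graph mapping between Banach spaces, and add a function that vanishes and has Lipschitz modulus zero at the reference point. This preserves the Aubin property of the inverse, its modulus, and the existence of a single-valued Lipschitz localization of the inverse. In particular, these are the same for $\Sigma$ and $\Sigma_{\rm lin}$.

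For $w=(d,v)\in\mathcal X\times\mathcal Y$, put $Cw=Bd+v$, $Dw=(Hd,-v)$ and $Qw=(0,v)$. Define
$$\Psi(w)=Dw+C^*\big(Cw-\Pi(\bar Y+Cw)+\Pi(\bar Y)\big).$$
With $y=(I-\Pi)(\bar Y+Cw)$, this reads
$$\Psi(w)=\big(Hd+B^*(y-\bar y),\ y-\bar y-v\big).$$
Since $y\in\mathcal N_K(k)$ is equivalent to $y=(I-\Pi)(k+y)$, we obtain
$$\Sigma_{\rm lin}(\omega)=\bar z+\Psi^{-1}(\omega)+Q\omega.\tag{4.1}$$

The normal mapping of the KKT system is
$$F(x,Y)=\big(\nabla_xL(x,Y-\Pi(Y)),\ g(x)-\Pi(Y)\big).$$
The difference $F(\bar x+d,\bar Y+Cw)-\Psi(w)$ has Lipschitz modulus zero at $w=0$. Hence strong regularity is equivalent to either of $\Psi$ and $F$ being a local Lipschitz homeomorphism, that is, one with a Lipschitz inverse.

For self-adjoint $V$ define
$$M(V)=D+C^*(I-V)C.$$
The operator $M(V)$ is self-adjoint, and it is affine and nonincreasing in $V$. When it is invertible, put $S(V)=M(V)^{-1}+Q$. With $y=v+b$, the equation $M(V)(d,v)=(a,b)$ is equivalent to
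$$Hd+B^*y=a,\qquad Bd-b=VZ,\qquad y=(I-V)Z,\tag{4.2}$$
where $Z=Bd-b+y$. Thus $S(V)$ is the solution operator $(a,b)\mapsto(d,y)$ of (4.2). Write
$$S_t^\pm=S(V_t^\pm),\qquad\kappa_t=\max\{\|S_t^-\|,\|S_t^+\|\}.$$

**Definition 2** Condition $(O_t)$ holds if $M(V_t^-)$ and $M(V_t^+)$ are invertible and $S_t^-\preceq S_t^+$.

**Lemma 4** *Let $M_1\preceq M_2$ be bounded, self-adjoint and invertible. The following are equivalent:*

*(i) $M_2^{-1}\preceq M_1^{-1}$.*

*(ii) Every operator on the segment from $M_1$ to $M_2$ is invertible.*

*(iii) Every $M\in[M_1,M_2]$ is invertible.*

*In that case $M_2^{-1}\preceq M^{-1}\preceq M_1^{-1}$ for all $M\in[M_1,M_2]$.*

*Proof.* Along an increasing segment of invertible operators, the derivative of the inverse is $-M^{-1}\dot MM^{-1}\preceq0$. This gives (ii)⇒(i), and shows that (iii) implies the last assertion. Clearly (iii)⇒(ii).

Assume (i). Put $T=(M_2-M_1)^{1/2}$ and $N=TM_2^{-1}T$. Invertibility of $M_2-T^2$ is equivalent to that of $I-N$, and
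$$0\preceq T(M_1^{-1}-M_2^{-1})T=N(I-N)^{-1}N.$$
So the spectrum of $N$ lies in $(-\infty,1)$, and $N\preceq cI$ for some $c\in[0,1)$.

For $M\in[M_1,M_2]$, put $T'=(M_2-M)^{1/2}$. Since $\|T'v\|\le\|Tv\|$ for all $v$, we have $T'=UT$ with $\|U\|\le1$. Then $T'M_2^{-1}T'=UNU^*\preceq cI$. Hence $M=M_2-T'^2$ is invertible. □

Consequently, $(O_t)$ holds exactly when $M(V)$ is invertible for all $V\in[V_t^-,V_t^+]$. In that case
$$S_t^-\preceq S(V)\preceq S_t^+,\qquad\|S(V)\|\le\kappa_t\qquad\text{for all }V\in[V_t^-,V_t^+].\tag{4.3}$$
The condition persists when $t$ decreases, and $\kappa_t$ does not increase.

**Proposition 4** *Suppose $(O_t)$ holds with $t>0$. Put*
$$m=\kappa_t+1,\qquad c_B=\sqrt{1+\|B\|^2},\qquad r=\frac t{16\,c_B^3\,m}.$$
*Then $\Psi$ maps the ball $\|w\|<r$ bijectively onto an open set containing the ball $\|\omega\|<r/(2m)$. Its inverse is $2m$-Lipschitz. In particular, $\bar z$ is strongly regular. Moreover, $\operatorname{lip}\Sigma\le\kappa_t$.*

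*Proof.* Let $\|w\|,\|w'\|<r$. Proposition 1 with $\delta=c_Br$ gives
$$\Psi(w)-\Psi(w')=M(V)(w-w'),\qquad\|M(V)-M(V')\|\le\frac{8c_B^3r}t=\frac1{2m},$$
with $V'\in[V_t^-,V_t^+]$. By (4.3), $\|M(V')^{-1}\|\le m$.

Let $\Psi_\theta=(1-\theta)M(V_t^+)+\theta\Psi$ for $\theta\in[0,1]$. The order interval is convex, so the same estimates apply to each $\Psi_\theta$. They yield
$$\|w-w'\|\le2m\|\Psi_\theta(w)-\Psi_\theta(w')\|.\tag{4.4}$$

The mapping $\Psi_0$ is open on the ball, and $\Psi_1-\Psi_0$ is $c_B^2$-Lipschitz. Suppose $\Psi_\theta$ is open and $2mc_B^2|\theta'-\theta|<1$. Then $\Psi_{\theta'}\circ\Psi_\theta^{-1}$ is the identity plus a contraction on an open set, so $\Psi_{\theta'}$ is open. After finitely many steps, $\Psi$ is open.

By (4.4) and completeness, the image of $\Psi$ is relatively closed in the ball $\|\omega\|<r/(2m)$. It is also open and contains $0$, so it contains that ball.

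Finally, (4.1) gives $z-z'=S(V)(\omega-\omega')$ for the corresponding solutions of the linearized system. As $w,w'\to0$, Proposition 1 allows $\|V-V'\|\to0$. Hence $\|S(V)\|\le\kappa_t+o(1)$. □

**Theorem 1** *Let $\bar z$ be any KKT point of (1.1). The following statements are equivalent:*

*(i) $(O_t)$ holds for some $t>0$.*

*(ii) For some $t>0$, $M(V)$ is invertible for every $V\in[V_t^-,V_t^+]$.*

*(iii) $\bar z$ is strongly regular.*

*(iv) $F$ is a local Lipschitz homeomorphism near $(\bar x,\bar Y)$.*

*(v) $\Sigma$ has the Aubin property at $(0,\bar z)$.*

*(vi) There is $\kappa$ such that $\|z-z'\|\le\kappa\|\omega-\omega'\|$ for all $(\omega,z)$ and $(\omega',z')$ in the graph of $\Sigma$ near $(0,\bar z)$.*

*When they hold,*
$$\operatorname{lip}\Sigma=\lim_{t\downarrow0}\max\{\|S_t^-\|,\|S_t^+\|\}.\tag{4.5}$$

*Proof.* We have shown (i)⇔(ii)⇒(iii)⇔(iv). Also, (iii) implies (v) and (vi). It remains to derive (i) from either (v) or (vi), and to prove the lower bound in (4.5).

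By linearization and (4.1), statement (v) makes $\Psi$ metrically regular around $0$. Likewise, (vi) gives $\|w-w'\|\le\kappa\|\Psi(w)-\Psi(w')\|$ near $0$, with a new constant $\kappa$.

*Step 1: a uniform bound.* For small $\eta>0$, let $\mathcal C$ be the union of the sets $\mathcal V(\mu)$ over all $\mu$ with at most one zero entry and $\|\mu-\lambda\|<\eta$. We claim that, for some $\kappa$,
$$\|w\|\le\kappa\|M(V)w\|\qquad\text{for all }V\in\mathcal C\text{ and all }w.\tag{4.6}$$
Put $w^\mu=(0,Y^\mu-\bar Y)$, so that $\|w^\mu\|<\eta$ and $\bar Y+Cw^\mu=Y^\mu$. Apply Proposition 2(i) with $Z=Cw$ and put $w_0=(0,Z_0)$. Then
$$\frac{\Psi(w^\mu+sw_0+sw)-\Psi(w^\mu+sw_0)}s\to M(V)w.\tag{4.7}$$
This proves (4.6) under (vi).

Under (v), let $\|w\|=1$. After replacing $w$ by $-w$ if necessary, Proposition 2(ii) gives $\langle Cw,R(Z)\rangle\ge-o(\|Z\|)$. For small $s>0$, metric regularity supplies $w_s$ with
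$$\|w_s\|\le\kappa s,\qquad\Psi(w^\mu+w_s)-\Psi(w^\mu)=sw,$$
where $\kappa$ does not depend on $\mu$ or $w$. Taking the inner product with $w$ gives
$$s=\langle M(V)w,w_s\rangle-\langle Cw,R(Cw_s)\rangle\le\kappa s\|M(V)w\|+o(s).$$
This proves (4.6) again.

The bound (4.6) passes to strong limits of sequences in $\mathcal C$. Since $M(V)$ is self-adjoint, it is invertible for all these $V$, with $\|M(V)^{-1}\|\le\kappa$. The identity
$$S(V_n)-S(V)=M(V_n)^{-1}\big(M(V)-M(V_n)\big)M(V)^{-1}$$
shows that $S(V_n)\to S(V)$ strongly whenever $V_n\in\mathcal C$ converges strongly to $V$.

*Step 2: raising one eigenvalue.* Let one entry $\mu_l$ increase from a negative to a positive value, with $\|\mu-\lambda\|<\eta$ throughout. Keep the other entries fixed and nonzero. At $\mu_l=0$, let $\theta$ run from $0$ to $1$. The resulting operators $V\in\mathcal C$ are nondecreasing.

On each of the three pieces $\mu_l<0$, $\mu_l=0$ and $\mu_l>0$, they vary continuously in norm. Indeed, on compact intervals avoiding $0$, the function $\varphi(\cdot,s')$ is Lipschitz uniformly in $s'$. By (4.6), sufficiently close operators $M(V)$ are joined by a segment of invertible operators. Lemma 4 therefore shows that $S(V)$ is nondecreasing on each piece.

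The pieces join continuously in the strong topology. By Step 1, $S(V)$ is nondecreasing along the whole path.

*Step 3: raising all small eigenvalues.* Since $\lambda\in\ell^2$, every sufficiently small $t>0$ satisfies $\sum_{i\in\beta}\lambda_i^2<\eta^2/4$. For $0<\varepsilon<\eta/2$, put $\mu^\pm_i=\lambda_i$ for $i\notin\beta$, and
$$\mu_i^-=\min\{\lambda_i,0\}-\varepsilon2^{-i},\qquad\mu_i^+=\max\{\lambda_i,0\}+\varepsilon2^{-i}\qquad(i\in\beta).$$
Every sequence between $\mu^-$ and $\mu^+$ is within distance less than $\eta$ of $\lambda$. Let $V^{\pm,\varepsilon}$ be the single element of $\mathcal V(\mu^\pm)$.

Raise the entries in $\beta$ from $\mu_i^-$ to $\mu_i^+$, one at a time. Step 2, followed by a strong limit if $\beta$ is infinite, gives
$$S(V^{-,\varepsilon})\preceq S(V^{+,\varepsilon}).$$
As $\varepsilon\downarrow0$, we have $V^{\pm,\varepsilon}\to V_t^\pm$ entrywise. Step 1 now gives $(O_t)$.

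*Step 4: the modulus.* Let $\kappa'>\operatorname{lip}\Sigma$. By (4.1), for $w,w'$ near $0$,
$$\|w-w'+Q(\Psi(w)-\Psi(w'))\|\le\kappa'\|\Psi(w)-\Psi(w')\|.$$
For small $\eta$, (4.7) then gives $\|S(V)M(V)w\|\le\kappa'\|M(V)w\|$ for all $V\in\mathcal C$ and all $w$. So $\|S(V)\|\le\kappa'$ on $\mathcal C$. The strong limits in Step 3 give $\kappa_t\le\kappa'$ for small $t$. Together with Proposition 4, this proves (4.5). □

If $\bar Y_J$ has finite rank, then $V_t^\pm$ does not depend on $t$ once $t$ is below every nonzero $|\lambda_i|$. No limit is then needed in (4.5). If all spaces are finite-dimensional, Lemma 4 shows that $(O_t)$ holds exactly when $M(V_t^-)$ and $M(V_t^+)$ are nonsingular and have the same inertia.

### 4.2 Equivalent Characterizations

We follow [4, Defs. 5.16, 5.33]. A *parametrization* is a $C^2$ pair $(f(x,u),g(x,u))$, with $u$ in a Banach space, that equals $(f,g)$ at $u=0$. A *stationary point* is the primal part of a KKT point.

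**Definition 3** The point $\bar x$ is *strongly stable* if every parametrization admits neighbourhoods $\mathcal O$ of $\bar x$ and $\mathcal U$ of $0$ with the following property. For $u\in\mathcal U$ there is exactly one stationary point in $\mathcal O$, and it depends continuously on $u$.

The *uniform second order growth condition* holds if every parametrization admits neighbourhoods $\mathcal O,\mathcal U$ and $c>0$ such that
$$f(x',u)\ge f(x,u)+c\|x'-x\|^2$$
whenever $u\in\mathcal U$, $x\in\mathcal O$ is stationary for $u$, and $x'\in\mathcal O$ is feasible for $u$.

We can now prove the extension of [12, Thm. 4], with the same lettering.

**Theorem 2** *Let $\bar x$ be a locally optimal solution of (1.1) with a Lagrange multiplier $\bar y$. The following statements are equivalent:*

*(a) For some $t>0$, the $t$-SSOSC holds and $\bar z$ is $t$-nondegenerate.*

*(b) For some $t>0$, $M(V)$ is invertible for every $V\in[V_t^-,V_t^+]$.*

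*(c) $\bar z$ is strongly regular.*

*(d) The uniform second order growth condition holds, and $\bar z$ is $t$-nondegenerate for some $t>0$.*

*(e) $\bar x$ is strongly stable, and $\bar z$ is $t$-nondegenerate for some $t>0$.*

*(f) $F$ is a local Lipschitz homeomorphism near $(\bar x,\bar Y)$.*

*(g) $\Sigma$ has the Aubin property at $(0,\bar z)$.*

*Proof.* Theorem 1 gives (b)⇔(c)⇔(f)⇔(g).

(a)⇒(b). By Lemma 4 and self-adjointness, it suffices to show that $M(V)$ is bounded below for each $V$ on the segment from $V_t^-$ to $V_t^+$. Such a $V$ is diagonal, and $q_V\ge q_t\ge q_t^\rho$.

Suppose a sequence of unit vectors $(d,v)$ satisfies $M(V)(d,v)=(a,b)\to0$. By (4.2), (2.3) and Lemma 2,
$$\langle a,d\rangle-\langle y,b\rangle=\langle d,Hd\rangle+q_V(Bd-b)\ge\langle d,Hd\rangle+q_t^\rho(Bd-b)\ge\tfrac\nu2\|d\|^2-o(1).$$
So $d\to0$, and hence $B^*y\to0$ and $VZ\to0$. Since $V$ commutes with $P_{\mathcal L}$, (2.1) gives $P_{\mathcal L}Z\to0$, and then $P_{\mathcal L}y\to0$. By (3.3), $y\to0$. Thus $v=y-b\to0$, a contradiction.

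(b)⇒(a). System (4.2) with $V=V_t^-$ is solvable for every $b$. By (2.1), this gives $t$-nondegeneracy.

Lemma 3 and (4.2) show that $\langle a,d\rangle\ge0$ whenever $(d,y)=S(V_t^0)(a,0)$. By (4.3), the compression $T$ of $S_t^+$ to $\mathcal X$ is therefore positive semidefinite.

Put $c=\|H\|$ and choose $\nu>0$ with $\nu\|T\|\le1$. Given $d$, put
$$p=(c+\nu)d,\qquad a=(I+cT)^{-1}p,\qquad(d_a,y_a)=S_t^+(a,0).$$
Positivity of $H+cI$, together with (2.3), gives
$$\langle d,(H+cI)d\rangle\ge\langle(H+cI)d_a,\,2d-d_a\rangle,\qquad q_t(Bd)\ge\langle B^*y_a,\,2d-d_a\rangle.$$
Add these inequalities. Since $(H+cI)d_a+B^*y_a=p$ and $d_a=T(I+cT)^{-1}p$,
$$\langle d,Hd\rangle+c\|d\|^2+q_t(Bd)\ge2\langle p,d\rangle-\langle p,T(I+cT)^{-1}p\rangle\ge(c+\nu)\|d\|^2.$$
The last step uses $T(I+cT)^{-1}\preceq(c+\nu)^{-1}I$. This proves (3.2).

(a)⇒(d), (e). Fix a parametrization. Let $(x,y)$ be a KKT point for $u$, with $(x,u)\to(\bar x,0)$. Apply Lemma 1 with
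$$k=g(x,u),\qquad k'=\bar k,\qquad y'=\bar y,\qquad B'=g'_x(x,u).$$
Since $B'^*(y-\bar y)=-\nabla_xf(x,u)-B'^*\bar y\to0$, we get $y\to\bar y$.

We already know that (a) implies (c). By Robinson's implicit function theorem [18, Thm. 2.1], the perturbed KKT system has exactly one solution near $\bar z$ for small $u$, and this solution is continuous in $u$. All multipliers of nearby stationary points are close to $\bar y$, so (e) follows.

For (d), let $x'$ be feasible for $u$ and close to $\bar x$. Put $d=x'-x$ and $k'=g(x',u)$. Taylor's formula for the Lagrangian, Proposition 3 and Lemma 2 give
$$\begin{aligned}f(x',u)-f(x,u)&=\tfrac12\langle d,Hd\rangle-\langle y,k'-k\rangle+o(1)\|d\|^2\\&\ge\tfrac12\big(\langle d,Hd\rangle+q_t^\rho(Bd)\big)-o(1)\|d\|^2\\&\ge\big(\tfrac\nu4-o(1)\big)\|d\|^2.\end{aligned}$$
Here $o(1)\to0$ as $(x,x',u)\to(\bar x,\bar x,0)$.

(d) or (e)⇒(c). Consider the parametrization that adds an arbitrary continuous quadratic polynomial to $f$ and an arbitrary continuous affine mapping to $g$. Under (e), small perturbations in this family have at most one stationary point near $\bar x$. The same holds under (d), by adding the growth inequalities at two stationary points.

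Suppose Theorem 1(vi) fails. Then there are sequences $(\omega,z),(\omega',z')\to(0,\bar z)$ in the graph of $\Sigma$ with $z\ne z'$ and $\|\omega-\omega'\|=o(\|z-z'\|)$. Lemma 1 with $B'=g'(x)$ gives
$$\|y-y'\|=O(\|x-x'\|+\|\omega-\omega'\|).$$
Hence $d=x'-x$ is eventually nonzero, $\|\omega-\omega'\|=o(\|d\|)$ and $\|y-y'\|=O(\|d\|)$.

Define $B_1=\|d\|^{-2}\langle d,\cdot\rangle(b-b')$, so that $\|B_1\|\to0$. The vector $p=a-a'+B_1^*(y-y')$ is $o(\|d\|)$. Choose a self-adjoint $H_1$ with $H_1d=p$ and $\|H_1\|=\|p\|/\|d\|$; a multiple of a reflection or of the identity will do. The data
$$f(\cdot)-\langle a+B_1^*y,\cdot\rangle+\tfrac12\langle\cdot-x,H_1(\cdot-x)\rangle,\qquad g(\cdot)-b+B_1(\cdot-x)$$
belong to our family, with parameters tending to zero. Substitution shows that both $(x,y)$ and $(x',y')$ are KKT points for these data. This contradicts uniqueness. So Theorem 1(vi) holds, and (c) follows. □

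**Remark 1** Theorem 2 contains [12, Thm. 4].

For EDMOP and small $t$, statement (a) is the one in [12], since nondegeneracy makes the multiplier unique.

By [19, Prop. 2.2], Clarke's Jacobian $\partial\Pi(\bar Y)$ lies in $[V_t^-,V_t^+]$. It contains both endpoints, which are limits of derivatives, and hence the segment between them. By Lemma 4, (b) is therefore equivalent to nonsingularity of every element of $\partial F(\bar x,\bar Y)$.

Finally, perturbing $h$ and $G$ separately gives no new problems. With $v=h-\operatorname{diag}G$, the mapping $G+\frac12(v\mathbf 1^T+\mathbf 1v^T)$ defines an EDMOP with the same feasible and stationary points. The parametrization used in the last part of the proof is then finite-dimensional, as in [12].

Section 1.2(b) shows that the second order condition in (a) cannot be taken at $t=0$. Neither can nondegeneracy.

**Example 1** Let $\mathcal H=\mathcal E=\ell^2$, $J=I$, $\mathcal X=\mathcal S$ and $\Lambda=\operatorname{Diag}(2^{-i})$. Take
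$$f(X)=\tfrac12\|X-\Lambda\|^2,\qquad h(X)=(X_{2i-1,2i})_i,\qquad G(X)=X.$$
Then $(\Lambda,0)$ is a KKT point, $\Lambda$ is the minimizer, and $H=I$. Positive semidefinite $2\times2$ blocks show that $h(\mathcal K_+)=\ell^2$, so Robinson's CQ holds. Since $\mathcal L_0=\{0\}\times\mathcal S$, the point is $0$-nondegenerate.

For $t>0$, however, each $(\xi,A)\in B\mathcal X+\mathcal L_t$ satisfies $\xi_i=A_{2i-1,2i}$ for large $i$. By Theorem 2, the point is not strongly regular.

## 5 Numerical Implication

### 5.1 An Explicit Radius for Sequential Quadratic Programming

Put $\Phi(z)=(\nabla_xL(z),g(x))$. A step of sequential quadratic programming (SQP) from $z^j$ solves the KKT system with $\Phi$ linearized at $z^j$. Proposition 4 makes the classical Newton argument quantitative. The dimension and the smallest nonzero $|\lambda_i|$ do not appear in the resulting formula.

**Proposition 5** *Suppose $(O_t)$ holds with $t>0$, and take $m,r$ from Proposition 4. Let $\Phi'$ be Lipschitz with constant $\ell>0$ on the ball $\|z-\bar z\|\le r$. If*
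$$\|z^0-\bar z\|\le\min\Big\{r,\frac1{9m\ell}\Big\},$$
*then there is an SQP sequence starting at $z^0$ with*
$$\|z^{j+1}-\bar z\|\le\tfrac92m\ell\|z^j-\bar z\|^2\le\tfrac12\|z^j-\bar z\|.$$

*Proof.* By Proposition 4 and (4.1), $\Sigma_{\rm lin}$ has a $3m$-Lipschitz selection $s$ on $\|\omega\|<r/(2m)$, with $s(0)=\bar z$. Let $e=\|z^j-\bar z\|$ satisfy the stated bound, and put
$$\omega(z)=\Phi(\bar z)+\Phi'(\bar z)(z-\bar z)-\Phi(z^j)-\Phi'(z^j)(z-z^j).$$
Every fixed point of $s\circ\omega$ solves the SQP subproblem.

On the ball $\|z-\bar z\|\le e$, the mapping $\omega$ is $\ell e$-Lipschitz, and
$$\|\omega(z)\|\le\tfrac32\ell e^2\le\frac e{6m}.$$
Thus $s\circ\omega$ is a $\frac13$-contraction of this ball into the concentric ball of radius $\frac92m\ell e^2\le e/2$. Take its fixed point as $z^{j+1}$. □

### 5.2 Two Nearest Point Problems

**Proposition 6** *(i) A KKT point of (1.2) with primal part $\bar X$ is strongly regular if and only if $\bar XT_1,\dots,\bar XT_p$ are linearly independent.*

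*(ii) Consider the unweighted nearest EDM problem, that is, EDMOP with $f(X)=\frac12\|X-X_0\|^2$ and $G(X)=X$ on the symmetric $n\times n$ matrices. If its solution has embedding dimension $n_0$, then*
$$\frac n{2(n_0+1)}\le\operatorname{lip}\Sigma<\infty.$$

*Proof.* (i) The problem is convex and $H$ is coercive, so only nondegeneracy is at issue. Here $t$-nondegeneracy means $h'(\mathcal L_t\cap\mathcal S_J)=\mathbb R^p$. These subspaces of $\mathbb R^p$ increase as $t\downarrow0$. One of them is $\mathbb R^p$ exactly when no nontrivial combination $T$ of the $T_l$ is orthogonal to every $\mathcal L_t$. Such orthogonality means that $T_{ij}=0$ whenever $\lambda_i>0$, that is, $\bar XT=0$. Apply Theorem 2.

(ii) Write $\mathcal A=\operatorname{diag}$. We have $\mathcal A\mathcal S_0=\mathbb R^n$ and $H=I$, so Theorem 2 gives strong regularity, as in [12, Prop. 8].

Take $t$ small, and let $V$ be the restriction of $V_t^-$ to $\mathcal S$. For $a=0$, $b=(b_1,0)$ and $y=(\zeta,\Gamma)$, system (4.2) gives
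$$d=-V\mathcal A^*\zeta,\qquad b_1=-\mathcal AV\mathcal A^*\zeta.$$
By (4.5), $\operatorname{lip}\Sigma\ge1/\lambda_{\min}(\mathcal AV\mathcal A^*)$.

Let $U$ project onto the span of $\mathbf 1$ and the vectors $e_i$, $i\in\alpha$. It has rank $n_0+1$. We have $V\preceq P_{\mathcal L}$ and $P_{\mathcal L}A=A-(I-U)A(I-U)$. In the standard coordinates of $\mathbb R^n$, this gives
$$\operatorname{tr}(\mathcal AV\mathcal A^*)\le\sum_{i=1}^n\big(1-(1-U_{ii})^2\big)\le2(n_0+1).$$
Hence $\lambda_{\min}(\mathcal AV\mathcal A^*)\le2(n_0+1)/n$. □

The nearest EDM problem is thus strongly regular for every $n$. In the Euclidean and Frobenius norms, however, its modulus grows at least linearly in $n$ when the embedding dimension stays bounded.

## 6 Conclusion

The characterizations of strong regularity for EDMOP extend to Hilbert–Schmidt kernels once a positive eigenvalue threshold is introduced. The two counterexamples show that the threshold is needed in both the second order condition and nondegeneracy. At any KKT point, two extreme operators at small thresholds decide strong regularity and the Aubin property, and they determine the exact modulus.

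Our proofs use the Hilbert–Schmidt norm and the symmetry of the KKT system. They do not cover perturbations measured in the trace or operator norm, or generalized equations with nonsymmetric derivatives. Formula (4.5) concerns the primal-dual pair, and we do not give a corresponding formula for the primal solution alone.
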